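# Three zones of minimax rates in density estimation for negatively associated random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax $L^p$ risk $(1\le p<\infty)$ for a density on $[0,1]^d$ in a Besov ball of $B^s_{r,q}$, $s>d/r$, when the sample is identically distributed and negatively associated and its joint law is otherwise unknown. The order is exact, except at two values of $p$ where it is found within a factor $\ln n$. For $d\ge2$ there are three zones. The rate in the first is $n^{-s/(2s+d+1)}$. In the second, which has no counterpart for independent data, the least favourable perturbations lie along a monotone curve. A wavelet estimator with rank-dependent thresholds attains these bounds. Linear estimators lose a power of $n$ when $d\ge2$, $2<p<r$ and $s>(d-1)/p$, even on Hölder balls. Under the weaker orthant notion of negative dependence, the rate for $p\le\min\{2,r\}$ is $n^{-s/(2s+2d)}$. The case $d=1$ shows that the rates stated by Xu (2019) cannot hold uniformly over negatively dependent samples.

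**Keywords:** Wavelet estimator; Minimax lower bound; Negatively associated; Negatively dependent; Besov space

## 1 Introduction

Let inequalities between points of $\mathbb R^d$ be read coordinatewise. Random vectors $X_1,\dots,X_n$ are called *negatively dependent* (ND) when, for all $x_1,\dots,x_n\in\mathbb R^d$,
$$\mathbf P(X_i\le x_i\text{ for all }i)\le\prod_i\mathbf P(X_i\le x_i),\qquad \mathbf P(X_i>x_i\text{ for all }i)\le\prod_i\mathbf P(X_i>x_i).$$
They are called *negatively associated* (NA) when
$$\operatorname{Cov}\big(F_1(X_i,\,i\in I_1),\,F_2(X_i,\,i\in I_2)\big)\le0$$
for disjoint $I_1,I_2$ and bounded nondecreasing Borel functions $F_1,F_2$. For real variables see [2, 12], and for NA vectors see [13]. NA implies ND. Orthant conditions on random points also occur in randomized quasi-Monte Carlo methods [15, 18].

For independent real data, Donoho et al. [6] found two zones of rates over Besov balls, a dense one and a sparse one. In that model linear estimators are optimal when $r\ge p$. Wavelet upper bounds for NA or ND data appear in [3, 7, 8, 14, 16], and bounds under quantitative dependence conditions in [4]. The closest work is that of Xu [19], which states the independent-sample rates, up to logarithms, for all real ND samples. We know of no lower bound in this literature that makes use of negative dependence.

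The closure property recorded in [19, Theorem 1.3], that monotone functions of disjoint blocks are again ND, characterizes NA rather than ND. This leads us to ask what each of the two hypotheses can guarantee. On the line they give the same rates, which are slower than those of [19]. Our main results concern $d\ge2$, where the two hypotheses separate and NA produces a third zone.

Throughout, $1\le r,q\le\infty$, $s>d/r$ and $1\le p<\infty$. Let $\mathcal F$ be the set of densities supported in $[0,1]^d$ whose norm $\|f\|_{srq}$ in $B^s_{r,q}(\mathbb R^d)$ is at most $L$. These densities are continuous and uniformly bounded. We assume that some $f_0\in\mathcal F$ has $\|f_0\|_{srq}<L$. The minimax risk is
$$R_n^{\rm NA}=\inf_{\hat f}\sup\big(\mathbf E\|\hat f-f\|_p^p\big)^{1/p},$$
where the supremum runs over $f\in\mathcal F$ and all NA samples in which each $X_i$ has density $f$. We define $R_n^{\rm ND}$ likewise. Constants, including those in $\lesssim$, $\gtrsim$ and $\sim$, do not depend on $n$, $f$, the resolution level or the joint law, and $n$ is taken large.

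Put
$$p_1=\frac{2s+d+1}{s+(d+1)/r},\qquad p_2=\frac{r(s+d)}d .$$
Then $p_1<p_2$, because $p_1$ is finite and lies between $2$ and $r$, while $p_2>r+1$ for finite $r$. We shall prove that $R^{\rm NA}_n\sim\rho_n$ for $p\ne p_1,p_2$, where
$$\rho_n=\begin{cases}n^{-\frac s{2s+d+1}},&p\le p_1,\\[1mm] n^{-\frac{s-(d-1)(1/r-1/p)}{2(s-(d-1)/r+d)}},&p_1<p<p_2,\\[1mm] (\ln n/n)^{\frac{s-d(1/r-1/p)}{2(s-d/r+d)}},&p\ge p_2.\end{cases}\tag{1}$$
The three lines come from perturbations that fill a cube, follow a segment, and sit at a point. Their codimensions are $c^*=0$, $d-1$ and $d$, respectively. For $0\le c\le d$ set
$$A(c)=s-\frac cr+\frac cp,\qquad B(c)=s-\frac cr+\frac{d+1+\min\{c,d-1\}}2,\qquad\alpha(c)=\frac{A(c)}{2B(c)}.$$
The exponent in (1) is $\alpha^*=\alpha(c^*)$. The derivative of $\alpha$ has the sign of $p_1-p$ on $(0,d-1)$ and the sign of $p_2-p$ on $(d-1,d)$. Hence $\alpha^*=\min\alpha\in(0,\frac12)$. Call $p$ *critical* if $p=p_2$, or if $d\ge2$ and $p=p_1$. For noncritical $p$, the minimizer $c^*$ is unique.

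We use compactly supported orthonormal tensor-product wavelets of smoothness greater than $\max\{s,1\}$, written $\psi_{j,k}(x)=2^{jd/2}\psi(2^jx-k)$, $j\ge0$. The type of $\psi$ is suppressed in the index, and level $0$ includes the scaling functions. Let $K_j$ index the functions of level $j$ whose support meets $[0,1]^d$, so that $|K_j|\sim2^{jd}$. Write $\beta_{j,k}=\int f\psi_{j,k}$ and $s'=s-d(1/r-1/p)_+$. We rely on three known results.

**Theorem 1.1** (see Meyer [17]) *There is a constant $C_0$ such that, for $f\in\mathcal F$ and every vector $u$,*
$$\|\beta_j\|_r\le C_0L\,2^{-j(s+d/2-d/r)},\qquad\Big\|\sum_{k\in K_j}u_k\psi_{j,k}\Big\|_p\lesssim2^{jd(1/2-1/p)}\|u\|_p .$$
*Consequently the levels of $f$ above $j$ have total $L^p$ norm $\lesssim2^{-js'}$.*

**Theorem 1.2** (see [2, 12]) *The coordinates of a multinomial vector are NA, and a union of independent NA families is NA. If $X_1,\dots,X_n$ are NA vectors or real ND variables, then $\mathbf E\prod g_i(X_i)\le\prod\mathbf Eg_i(X_i)$ for bounded nonnegative $g_i$ that are all nondecreasing or all nonincreasing.*

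For NA vectors the product inequality follows from the definition by induction.

**Theorem 1.3** (see [10, 11]) *Let $\Gamma,\Gamma'$ be jointly Gaussian vectors, possibly degenerate, with $\operatorname{Cov}(\Gamma_a,\Gamma'_b)\le0$ for all $a,b$. Let $F_1,F_2$ be bounded, nondecreasing, and almost surely continuous at $\Gamma,\Gamma'$ respectively. Then $\operatorname{Cov}(F_1(\Gamma),F_2(\Gamma'))\le0$.*

Indeed, for smooth functions with bounded derivatives the covariance equals
$$\int_0^1\sum_{a,b}\operatorname{Cov}(\Gamma_a,\Gamma'_b)\,\mathbf E_u[\partial_aF_1(\Gamma)\,\partial_bF_2(\Gamma')]\,du,$$
where under $\mathbf E_u$ the cross-covariances are multiplied by $u$. Mollification gives the stated form.

## 2 Linear estimators

The linear wavelet estimator is
$$\hat f^{\rm lin}=\sum_{j\le j_0}\sum_{k\in K_j}\hat\beta_{j,k}\psi_{j,k},\qquad\hat\beta_{j,k}=\frac1n\sum_{i=1}^n\psi_{j,k}(X_i).$$
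Put $\sigma_j=(2^{jd}/n)^{1/2}$ and $Z_{j,k}=(\hat\beta_{j,k}-\beta_{j,k})/\sigma_j$. Divide $K_j$ into *slabs* according to the wavelet type and the value of $k_1+\dots+k_d$. There are $M_j\sim2^j$ slabs. For a slab $S$ let $Y_S=(\sum_{k\in S}Z_{j,k}^2)^{1/2}$.

In [19] each wavelet is written as a difference of monotone functions. We apply that device to a whole slab, which costs no more than a single wavelet.

**Lemma 2.1** *Let the sample be NA, or let it be ND with $d=1$. There is a constant $C$ with $\mathbf E\exp(Y_S^2/C)\le2$ for every slab $S$.*

*Proof* Let $k_1+\dots+k_d=m$ on $S$. For signs $\epsilon_k$ put $g(y)=\sum_{k\in S}\epsilon_k\psi(y-k)$. The supports have bounded overlap. So there are constants $C_1,C_2$ such that $|g|\le C_1$, $|\partial_ig|\le C_1$, and $g(y)=0$ when $|y_1+\dots+y_d-m|\ge C_2$. Define
$$H(y)=C_1\max\{-C_2,\min\{C_2,\,y_1+\dots+y_d-m\}\}.$$
Both $H$ and $g+H$ are nondecreasing and bounded by a constant. If $F$ is either of them, Theorem 1.2 and Hoeffding's lemma give
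$$\mathbf E\exp\Big(\frac t{\sqrt n}\sum_i\big[F(2^jX_i)-\mathbf EF(2^jX_i)\big]\Big)\le e^{t^2\|F\|_\infty^2/2},\qquad t\in\mathbb R.$$
Thus $U_\epsilon=\sum_{k\in S}\epsilon_kZ_{j,k}$ is a difference of two uniformly sub-Gaussian variables, and $\mathbf E\exp(U_\epsilon^2/C)\le2$ for some constant $C$. The average of $U_\epsilon^2$ over all signs is $Y_S^2$, so Jensen's inequality finishes the proof. □

**Theorem 2.1** *Let $\kappa=d-(d-1)/\max\{p,2\}$ and $2^{j_0}\sim n^{1/(2s'+2\kappa)}$. Under the assumptions of Lemma 2.1, uniformly in $f\in\mathcal F$,*
$$\big(\mathbf E\|\hat f^{\rm lin}-f\|_p^p\big)^{1/p}\lesssim n^{-s'/(2s'+2\kappa)}.$$

*Proof* For $p\ge2$ we have $\mathbf E\|Z_j\|_p^p\le\sum_S\mathbf EY_S^p\lesssim2^j$. For $p<2$ use $\|Z_j\|_p\lesssim2^{jd(1/p-1/2)}\|Z_j\|_2$. By Theorem 1.1, level $j$ contributes at most a constant times
$$n^{-1/2}2^{jd(1-1/p)}\big(\mathbf E\|Z_j\|_p^p\big)^{1/p}\lesssim n^{-1/2}2^{j\kappa}.\tag{2}$$
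The risk is therefore $\lesssim n^{-1/2}2^{j_0\kappa}+2^{-j_0s'}$. □

## 3 Nonlinear estimators

Lemma 2.1 bounds the total error in a slab but does not say how it is shared among the coefficients. We therefore let the threshold depend on the rank of a coefficient. Such thresholds are familiar from false discovery rate methods [1]. Our analysis follows the optimal recovery approach of [5].

Let $u^*(1)\ge u^*(2)\ge\cdots$ be the ordered absolute entries of a vector $u$. Let $i_j(k)$ be the rank of $|\hat\beta_{j,k}|$ within level $j$, with ties broken in a fixed order. Define
$$w_j(i)=\sqrt{\ln(1+2^j/i)},\qquad\hat\beta^\lambda_{j,k}=\hat\beta_{j,k}\,\mathbf 1\big\{|\hat\beta_{j,k}|>3\lambda\sigma_jw_j(i_j(k))\big\},$$
and, with $2^{j_1}\sim n^{1/(d+1)}$,
$$\hat f^{\rm non}=\sum_{j\le j_1}\sum_{k\in K_j}\hat\beta^{\lambda_j}_{j,k}\psi_{j,k}.$$
The numbers $\lambda_j$ are specified in Theorem 3.1.

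**Lemma 3.1** *Under the assumptions of Lemma 2.1, $\Lambda_j=\max_iZ_j^*(i)/w_j(i)$ satisfies $\mathbf E\exp(\Lambda_j^2/C')\lesssim1$ for some constant $C'$.*

*Proof* Let $T=M_j^{-1}\sum_S\exp(Y_S^2/C)$, so that $T\ge1$ and $\mathbf ET\le2$. The $i$ largest entries of $Z_j$ lie in at most $i$ slabs. For $i\le M_j$, the number $Z_j^*(i)^2$ is thus at most the average of the $i$ largest $Y_S^2$. By Jensen's inequality this is at most $C\ln(M_jT/i)$. For $i>M_j$,
$$Z_j^*(i)^2\le\frac1i\sum_SY_S^2\le C\,\frac{M_j}i\ln T.$$
Since $M_j\sim2^j$, both bounds are $\lesssim(1+\ln T)w_j(i)^2$. Hence $\Lambda_j^2\lesssim1+\ln T$. □

**Lemma 3.2** *For every $\lambda>0$,*
$$(\hat\beta_j^\lambda-\beta_j)^*(i)\le\sqrt2\,(3\lambda+\Lambda_j)\sigma_jw_j(i).$$
*If $\lambda\ge\Lambda_j$, then also $\|\hat\beta_j^\lambda\|_r\le4\|\beta_j\|_r$.*

*Proof* With $i'=\lceil i/2\rceil$ we have $(u+v)^*(i)\le u^*(i')+v^*(i')$ and $w_j(i')\le\sqrt2\,w_j(i)$. The first claim follows, because $(\hat\beta_j^\lambda-\hat\beta_j)^*\le3\lambda\sigma_jw_j$ and $(\hat\beta_j-\beta_j)^*\le\Lambda_j\sigma_jw_j$.

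If $\lambda\ge\Lambda_j$ and the coefficient of rank $i$ is kept, then
$$\hat\beta_j^*(i)\le\beta_j^*(i')+\sqrt2\,\lambda\sigma_jw_j(i)\le\beta_j^*(i')+\tfrac12\hat\beta_j^*(i).$$
So $\hat\beta_j^*(i)\le2\beta_j^*(i')$. Each $i'$ arises at most twice, which gives the second claim. □

**Theorem 3.1** *Let $\lambda_j$ be the least positive integer $\lambda$ with $\|\hat\beta_j^\lambda\|_r\le4C_0L2^{-j(s+d/2-d/r)}$. Under the assumptions of Lemma 2.1, uniformly in $f\in\mathcal F$,*
$$\big(\mathbf E\|\hat f^{\rm non}-f\|_p^p\big)^{1/p}\lesssim\begin{cases}\rho_n,&p\text{ noncritical},\\ \rho_n\ln n,&p\text{ critical}.\end{cases}$$
*If instead $\lambda_j=C_*\sqrt{\ln n}$, with $C_*$ large and depending only on $p$, $d$ and the wavelets, these bounds hold with an extra factor $\sqrt{\ln n}$. This second estimator does not use $s,r,q$ or $L$.*

*Proof* Consider the first choice, and put $u=\hat\beta_j^{\lambda_j}-\beta_j$. Lemma 3.2 and Theorem 1.1 give $\lambda_j\le\Lambda_j+1$, and hence
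$$u^*(i)\lesssim\min\big\{i^{-1/r}2^{-j(s+d/2-d/r)},\ (1+\Lambda_j)\sigma_jw_j(i)\big\}.\tag{3}$$
Grouping the ranks dyadically, we see that the $L^p$ error at level $j$ is
$$\lesssim\sum_{m=0}^{jd}2^{-m/p}\,2^{jd/2}u^*(2^{jd-m}).$$
With $\ell_{jm}=1+(m-j(d-1))_+$ we have $w_j(2^{jd-m})^2\le\ell_{jm}2^{\min\{m-j(d-1),0\}}$. By (3), Lemma 3.1 and Minkowski's inequality, the risk is
$$\lesssim2^{-j_1s'}+\sum_{j\le j_1}\sum_{m=0}^{jd}2^{-jA(m/j)}\min\Big\{1,\sqrt{\ell_{jm}/n}\;2^{jB(m/j)}\Big\},\tag{4}$$
where $0/0=0$. The first term is $\lesssim\rho_n$, since $s'=\min\{A(0),A(d)\}$ and $2B\ge d+1$.

Let $\bar n=n$ if $p<p_2$, and $\bar n=n/\ln n$ otherwise, so that $\rho_n=\bar n^{-\alpha^*}$. The function $D=A-2\alpha^*B$ is nonnegative, and it is affine on $[0,d-1]$ and on $[d-1,d]$. If $p<p_2$, then $D(d)>0$ and $D(c)\ge D(d)(c-d+1)_+$, so $\ell_{jm}\lesssim2^{jD(m/j)}$. If $p\ge p_2$, we use $\ell_{jm}\lesssim\ln n$. In both cases $\ell_{jm}/n\lesssim2^{jD(m/j)}/\bar n$. The $(j,m)$ term of (4) is therefore
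$$\lesssim\rho_n\,2^{-jD(m/j)/2}\min\{y^{-2\alpha^*},y^{1-2\alpha^*}\},\qquad y=\bar n^{-1/2}2^{jB(m/j)}.$$

Sum first along each line $m=c^*j+b$, $b\in\mathbb Z$. When $j$ increases by one on such a line, $jB(m/j)$ increases by at least $s-c^*/r+(d+1)/2\ge1$, so $y$ at least doubles. As $0<2\alpha^*<1$, each line contributes $\lesssim\rho_n$. Only $O(\ln n)$ lines occur, which settles the critical case. For noncritical $p$ we have $D(c)\ge\eta|c-c^*|$ with some $\eta>0$. The line with index $b$ then contributes $\lesssim\rho_n2^{-\eta|b|/2}$, which is summable.

For the second choice, (3) holds with $C_*\sqrt{\ln n}$ in place of $1+\Lambda_j$ on the event $\{\max_{j\le j_1}\Lambda_j\le C_*\sqrt{\ln n}\}$. By Lemma 3.1 the complement has probability $\lesssim n^{-2p}$ when $C_*$ is large. It contributes $\lesssim1/n$ to the risk, since always $\|\hat f^{\rm non}-f\|_p\lesssim2^{j_1d}\lesssim n$. □

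## 4 Lower bounds

We now embed a Gaussian shift experiment in the class of NA samples.

Choose $b,b_0>0$ and $z$ such that $f_0\ge b_0$ on $z+[-b,2b]^d$. Put
$$Q_-=z+(-b,0)^d,\qquad Q=z+(0,b)^d,\qquad Q_+=z+(b,2b)^d.$$
Fix a smooth density $\theta$ with compact support in $(0,1)^d$. For small $h>0$ let $N=\lfloor b/(3h)\rfloor$. For $v\in\{0,\dots,N-1\}^{d-1}\times\{0\}$ and $1\le l\le2N$ define
$$\theta_{v,l}(x)=\theta\big((x-z)/h-v-(l-1)(1,\dots,1)\big).$$
These functions live in disjoint cells of side $h$ inside $Q$. For fixed $v$ the cells form a *chain*: every point of a cell lies below every point of the next. For $\nu=(v,l)$ with $1\le l\le N$, put $\gamma_\nu=\theta_{v,2l-1}-\theta_{v,2l}$. Then $\int\gamma_\nu=0$, and
$$\Big\|\sum u_\nu\gamma_\nu\Big\|_p\sim h^{d/p}\|u\|_p,\qquad\Big\|\sum u_\nu\gamma_\nu\Big\|_{srq}\lesssim h^{d/r-s}\|u\|_r.\tag{5}$$
The second bound follows from the interpolation inequality $\|g\|_{srq}\lesssim\|g\|_r^{1-s/k}\|g\|_{W^k_r}^{s/k}$, with an integer $k>s$.

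**Lemma 4.1** *Let $V$ be a set of $J$ chains, let $I=V\times\{1,\dots,N\}$, and put $a=(nJ)^{-1/2}h^{-d}$. Suppose that $t\ge1$ and $ta\le\frac12$. There are continuous functions $\zeta_\nu:\mathbb R\to\mathbb R$, $\nu\in I$, and a Markov kernel $w\mapsto P_w$ from $\mathbb R^I$ to $(\mathbb R^d)^n$, with the following properties.*

(i) *$\zeta_\nu'\sim a$ on $(-t,t)$, $\zeta_\nu'=0$ outside $[-t,t]$, and $\zeta_\nu$ has mean zero under $\mathcal N(0,1)$. The constants do not depend on $n,h,V,t$.*

(ii) *If $W$ has law $\mathcal N(\mu,\tau^2\mathrm{Id})$, with $\mu\in\mathbb R^I$ and $0\le\tau\le1$, then the mixture $\mathbf EP_W$ is the law of an exchangeable NA sample with marginal density $\mathbf Ef_W$, where*
$$f_w=f_0+\sum_{\nu\in I}\zeta_\nu(w_\nu)\gamma_\nu .$$

*Proof* Let $m=\lfloor n/J\rfloor$. Since $Nt\sqrt{J/n}=ta\,JNh^d\le\frac12$, we have $m\ge4$ and $2Nt\le\sqrt{m+1}$. Let $\chi(x)=\max\{-t,\min\{t,x\}\}$.

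*Step 1: heights on one chain.* Fix $v\in V$. Independently of $W$, take centred jointly Gaussian variables $G_1,\dots,G_m$ with variances $m-1$ and covariances $-1$. For example, $G_i=\sqrt m(\xi_i-\bar\xi)$ with independent standard normal $\xi_i$. Define cut points $z_0\le z_1\le\dots\le z_{2N}$ by
$$z_{2l}=2lt,\qquad z_{2l-1}=(2l-1)t+\chi(W_{v,l}).$$
Let the *height* $U_i\in\{0,\dots,2N+1\}$ be the number of indices $l$ with $z_l<G_i$.

The heights are NA, although they share the random cut points. To see this, consider the Gaussian blocks
$$\Gamma_i=(G_i,\ G_i+W_{v,l},\ G_i-W_{v,l})_{1\le l\le N}.$$
Every covariance between different blocks is at most $-1+\tau^2\le0$. With $x=G_i+W_{v,l}$ and $y=G_i-W_{v,l}$,
$$G_i-\chi(W_{v,l})=\frac{x+y}2-\chi\Big(\frac{x-y}2\Big).$$
This is nondecreasing in both $x$ and $y$, because $\chi$ is 1-Lipschitz. Hence $U_i$ is a nondecreasing function of $\Gamma_i$. That function is almost surely locally constant at $\Gamma_i$, since $G_i$ has a density and is independent of $W$. Theorem 1.3 now shows that $U_1,\dots,U_m$ are NA.

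*Step 2: merging the chains.* Carry out Step 1 independently for each $v\in V$. This gives $Jm$ *tokens* $e$, each with a chain and a height $U_e$. All the heights together are NA by Theorem 1.2. As in the balls-and-bins model [9], send each token to an independent uniform box $\pi_e\in\{1,\dots,n\}$.

Give each box $i$ its own independent list $\eta_i$ of points. The list contains a uniform point of $Q_-$, a uniform point of $Q_+$, and a point with density $h^{-d}\theta_{v,l}$ for each cell. Select $X_i'$ from this list as follows.

- If the box is empty, take the point of $Q_-$.
- If it holds two or more tokens, take the point of $Q_+$.
- If it holds one token, of chain $v$ and height $l$, take the point of cell $(v,l)$. Heights $0$ and $2N+1$ stand for $Q_-$ and $Q_+$.

Neither raising a height nor adding a token to the box can lower $X_i'$.

Let $F_1,F_2$ be bounded nondecreasing functions of the $X_i'$ in disjoint sets of boxes $I_1,I_2$. Given $\pi$ and $\eta$, they are nondecreasing functions of the heights of disjoint sets of tokens. Thus
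$$\mathbf E[F_1F_2\mid\pi,\eta]\le\mathbf E[F_1\mid\pi,\eta]\,\mathbf E[F_2\mid\pi,\eta].$$
For fixed $\eta$, the factor $\mathbf E[F_k\mid\pi,\eta]$ is a nondecreasing function of the indicators $\mathbf 1\{\pi_e=i\}$ with $i\in I_k$. Here we use that the selection rule makes sense, and is monotone, on arbitrary zero-one arrays. These indicators are NA by Theorem 1.2, so
$$\mathbf E[F_1F_2\mid\eta]\le\mathbf E[F_1\mid\eta]\,\mathbf E[F_2\mid\eta].$$
The last two factors depend on disjoint sets of lists and are independent. Hence $X_1',\dots,X_n'$ are NA. They are exchangeable by construction.

*Step 3: the marginal.* The probability that a box holds exactly one token, belonging to a given chain, is
$$\varpi=\frac mn\Big(1-\frac1n\Big)^{Jm-1}\sim\frac1J.$$
Let $\Phi$ be the distribution function of $\mathcal N(0,m-1)$, so that $\Phi'\sim m^{-1/2}$ on $[0,2Nt]$. Given $W=w$, cell $(v,l)$ has mass $\varpi(\Phi(z_l)-\Phi(z_{l-1}))$, and the masses of $Q_\pm$ do not depend on $w$. Let $\bar f$ be the density of $X_i'$ when $W$ is standard normal. The conditional density is then $\bar f+\sum_\nu\tilde\zeta_\nu(w_\nu)\gamma_\nu$, where $\tilde\zeta_{v,l}(x)$ equals
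$$\varpi h^{-d}\,\Phi\big((2l-1)t+\chi(x)\big)$$
minus its mean under $\mathcal N(0,1)$. Since $\varpi h^{-d}m^{-1/2}\sim a$, these functions satisfy (i).

We have $\bar f\le b^{-d}$ on $Q_\pm$, $\bar f\lesssim ta$ on $Q$, and $\bar f=0$ elsewhere. So $\delta\bar f\le f_0$ for a constant $\delta\in(0,1)$. Independently for each $i$, put $X_i=X_i'$ with probability $\delta$, and otherwise draw $X_i$ from $(f_0-\delta\bar f)/(1-\delta)$. Including these coins and draws in the lists $\eta_i$ shows that the sample is still NA. Let $P_w$ be its law given $W=w$, and put $\zeta_\nu=\delta\tilde\zeta_\nu$. □

We shall use the lemma with all chains $(c=0)$ or with one chain $(c=d-1)$. In either case
$$J=N^{d-1-c},\qquad|I|h^d\sim h^c,\qquad a\sim n^{-1/2}h^{-(d+1+c)/2}.\tag{6}$$
If $t=1$ and $W$ is standard normal, the variables $\zeta_\nu(W_\nu)$ are independent and centred. By (i) they satisfy $|\zeta_\nu|\lesssim a$ and $\mathbf E|\zeta_\nu(W_\nu)|\gtrsim a$.

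**Theorem 4.1** *For noncritical $p$ we have $R_n^{\rm NA}\sim\rho_n$. For critical $p$ we have $\rho_n\lesssim R_n^{\rm NA}\lesssim\rho_n\ln n$. The lower bounds already hold for exchangeable samples.*

*Proof* Theorem 3.1 gives the upper bounds. For the lower bounds, let $\hat f$ be an estimator with maximal risk $R$.

*The zones $c^*=0$ and $c^*=d-1$.* Use (6) with $c=c^*$, $t=1$ and $h=Kn^{-1/(2B(c))}$. Then $a\sim K^{-B(c)}h^{s-c/r}\to0$, so Lemma 4.1 applies. By (5),
$$\|f_w-f_0\|_{srq}\lesssim ah^{c/r-s}\lesssim K^{-B(c)}.$$
Thus all $f_w$ belong to $\mathcal F$ when the constant $K$ is large.

Let $W$ be standard normal. Each $P_w$ is NA with marginal $f_w$ (take $\tau=0$), and $\mathbf EP_W$ is NA with marginal $f_0$ (take $\tau=1$). For a sample drawn from $P_W$ we therefore have both $\mathbf E\|\hat f-f_W\|_p\le R$ and $\mathbf E\|\hat f-f_0\|_p\le R$. By (5) and Jensen's inequality,
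$$2R\ge\mathbf E\|f_W-f_0\|_p\gtrsim ah^{c/p}\sim h^{A(c)}\sim\rho_n.$$

*The zone $c^*=d$.* Take one chain, identify $I$ with $\{1,\dots,N\}$, and set
$$h=K(\ln n/n)^{1/(2B(d))},\qquad t=\sqrt{\ln N},$$
with $K\ge1$. Then $ta\lesssim K^{-B(d)}h^{s-d/r}\to0$, and $t\sim\sqrt{\ln n}$ for fixed $K$. Let $P^0$ and $P^l$ be the mixtures obtained from $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(te_l,\mathrm{Id})$, where $e_l$ is the $l$-th unit vector. They are NA, with marginals $f_0$ and $f_0+u_l\gamma_l$. Here, for a standard normal $\xi$,
$$u_l=\mathbf E[\zeta_l(\xi+t)-\zeta_l(\xi)]\sim ta.$$
By (5) these marginals lie in $\mathcal F$ for large $K$, and $\Delta=\min_l\|u_l\gamma_l\|_p\sim\rho_n$.

The chi-square divergence of $N^{-1}\sum_l\mathcal N(te_l,\mathrm{Id})$ from $\mathcal N(0,\mathrm{Id})$ is $(e^{t^2}-1)/N\le1$. Their total variation distance is thus at most $\frac12$, and a Markov kernel cannot increase it. For $E=\{\|\hat f-f_0\|_p\ge\Delta/2\}$ we obtain
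$$P^0(E)+\frac1N\sum_{l=1}^NP^l(E^c)\ge\frac12.$$
Hence $R\ge\Delta/8$. □

An estimator is *linear* if $\hat f=\sum_iT_i(X_i)$ with measurable maps $T_i$ into $L^p(\mathbb R^d)$.

**Theorem 4.2** *Suppose that $p\le2$ or $s'>(d-1)/p$. (This is automatic if $r\le p$ or $d=1$.) Then the minimax risk of linear estimators over $\mathcal F$ and all NA samples has order $n^{-s'/(2s'+2\kappa)}$.*

*Proof* Theorem 2.1 gives the upper bound. Let a linear $\hat f$ have maximal risk $R<\infty$, and put $Tg=\sum_i\int T_i(y)g(y)\,dy$. Finite risk for independent data gives $\int\|T_i(y)\|_pf_0(y)\,dy<\infty$ by Fubini's theorem. So $T$ is defined on every function used below. Since $\mathbf E\hat f=Tf$, Jensen's inequality gives $\|Tf-f\|_p\le R$ on $\mathcal F$. Thus
$$\|Tg-g\|_p\le2R\quad\text{whenever }f_0+g\in\mathcal F.\tag{7}$$

Take $h=n^{-1/(2s'+2\kappa)}$, and put $d_\nu=\langle T\gamma_\nu,\gamma_\nu\rangle/\|\gamma_\nu\|_2^2$ for all $N^d$ indices $\nu$. We claim that
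$$N^{-d}\sum_\nu|d_\nu-1|\lesssim Rh^{-s'}.\tag{8}$$
Let $\varepsilon>0$ be a small constant. If $r\le p$, apply (7) to $g=\varepsilon h^{s-d/r}\gamma_\nu$ and pair with $\gamma_\nu$. Hölder's inequality gives $|d_\nu-1|\lesssim Rh^{-s'}$ for each $\nu$. If $r>p$, apply (7) to $g=\varepsilon h^s\sum\epsilon_\nu\gamma_\nu$, where the $\epsilon_\nu$ are signs, and pair with the bounded function $\sum\epsilon_\nu\operatorname{sgn}(d_\nu-1)\gamma_\nu$. Averaging over the signs gives $h^{s+d}\sum|d_\nu-1|\lesssim R$. This proves (8).

If $p\le2$, use all chains and $c=0$. If $p>2$, use $c=d-1$ and the chain on which the average of $|d_\nu-1|$ is least. In both cases the average over $I$ is $\lesssim Rh^{-s'}$. By (6), $a\sim h^{s'-c/p}\to0$, so Lemma 4.1 applies with $t=1$.

Let $W$ be standard normal and $g_W=f_W-f_0$. The mixture $\mathbf EP_W$ is NA with marginal $f_0$. Conditional Jensen gives $\mathbf E\|Tf_W-f_0\|_p\le R$, and so $\mathbf E\|Tg_W\|_p\le2R$. This step does not require $f_W\in\mathcal F$. Hölder's inequality now yields
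$$\mathbf E\langle Tg_W,g_W\rangle\lesssim Rah^{c(1-1/p)}\sim a^2h^c\,Rh^{-s'}.$$
The coefficients of $g_W$ are independent and centred, so for some positive constants $C_1,C_2$ we also have
$$\mathbf E\langle Tg_W,g_W\rangle=\sum_{\nu\in I}d_\nu\|\gamma_\nu\|_2^2\,\mathbf E\zeta_\nu(W_\nu)^2\ge a^2h^c\,(C_1-C_2Rh^{-s'}).$$
Together these give $R\gtrsim h^{s'}$. □

**Remark 4.1** Let $d\ge2$, $2<p<r$ and $s>(d-1)/p$. The linear exponent is then $s/(2s+2\kappa)$, and $c^*\in\{0,d-1\}$. The exponent $\alpha(0)$ is larger, because $2\kappa>d+1$. So is
$$\alpha(d-1)=\frac{s+x}{2(s+x)+2\kappa},\qquad x=(d-1)\Big(\frac1p-\frac1r\Big)>0.$$
Linear estimators therefore lose a power of $n$ in a range where they are optimal for independent data. For example, take $d=2$, $s=2$, $r=\infty$ and $p=4$. The exponent is $1/3$ under independence, $9/32$ under NA, and $4/15$ for linear estimators under NA.

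**Remark 4.2** For $p\le\min\{2,r\}$, Theorems 2.1 and 4.1 give $R_n^{\rm NA}\sim n^{-s/(2s+d+1)}$ with no logarithmic gap. This includes $p=r=2$, where $p=p_1$.

## 5 Negatively dependent samples

We finally compare NA with the orthant condition.

**Theorem 5.1** *If $d=1$, the bounds of Theorem 4.1 also hold for $R_n^{\rm ND}$. In every dimension,*
$$R_n^{\rm ND}\gtrsim n^{-s/(2s+2d)},$$
*and this is the exact order when $p\le\min\{2,r\}$.*

*Proof* The first claim follows from Theorem 3.1 and $R_n^{\rm NA}\le R_n^{\rm ND}$.

*Upper bound.* The function $x\mapsto\psi(2^jx-k)$ is an integral of the indicators $\mathbf 1\{x\le y\}$ against a signed measure of total variation $\|\partial_1\cdots\partial_d\psi\|_1$. Under ND, the empirical mean of each indicator has variance at most $1/(4n)$. Hence $\mathbf EZ_{j,k}^2\lesssim1$. For $p\le2$, inequality (2) then holds with $d$ in place of $\kappa$. For $p\le r$ we have $s'=s$. So $\hat f^{\rm lin}$ with $2^{j_0}\sim n^{1/(2s+2d)}$ has the stated rate.

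*Lower bound.* Subfamilies of ND samples are ND, so the risk is nonincreasing in $n$ and we may take $n$ even. Let $h=n^{-1/(2s+2d)}$ and
$$g(x)=\varepsilon h^s\sum_{k\in\{0,\dots,N-1\}^d}(\partial_1\cdots\partial_d\theta)\big((x-z)/h-k\big).$$
As in (5), $f_\pm=f_0\pm g$ belong to $\mathcal F$ for a small constant $\varepsilon$, and $\|g\|_p\sim h^s$. For a lower or upper orthant $O$ we have $|\int_Og|\le\varepsilon\|\theta\|_\infty n^{-1/2}$. This integral vanishes unless the vertex of $O$ lies in $Q$.

Put $u=b_0(\mathbf 1_{Q_-}-\mathbf 1_{Q_+})$. Choose a uniform perfect matching of $\{1,\dots,n\}$. Independently for each pair, give its members opposite fair signs $\epsilon_i$. Given the signs, draw the $X_i$ independently from the densities $f_\pm+\epsilon_iu$, and call the resulting laws $P_\pm$.

Let $O_1,\dots,O_n$ be orthants, all lower or all upper. No two of the numbers $\int_{O_i}u$ have opposite signs. With $a_i=|\int_{O_i}u|/\int_{O_i}f_\pm\in[0,1]$, where $0/0=0$, we get
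$$P_\pm(X_i\in O_i\text{ for all }i)=\Big(\prod_i\int_{O_i}f_\pm\Big)\,\mathbf E\prod_{\text{pairs }\{i,i'\}}(1-a_ia_{i'}).\tag{9}$$
So $P_\pm$ is ND with marginal $f_\pm$. We show that $P_0=\frac12(P_++P_-)$, which has marginal $f_0$, is ND as well.

Call $i$ *marked* if the vertex of $O_i$ lies in $Q$, and let $m$ indices be marked. If $m\le1$, the two products $\prod_i\int_{O_i}f_\pm$ have average $\prod_i\int_{O_i}f_0$, and (9) suffices. Suppose $m\ge2$. A marked orthant contains one of $Q_\pm$ and misses the other. So $a_i\ge b_1$ and $\int_{O_i}f_0\ge b_1$ for marked $i$, where $b_1=b_0b^d$.

Reveal the partner of one marked index. It is marked with probability at least $(m-1)/n$, and at least $m-2$ marked indices remain. By induction, the expectation in (9) is at most
$$\exp\big(-b_1^2[(m-1)+(m-3)+\cdots]/n\big)=\exp\big(-b_1^2\lfloor m^2/4\rfloor/n\big).$$
On the other hand, put $t_i=\int_{O_i}g/\int_{O_i}f_0$ for marked $i$. Then
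$$\frac12\sum_\pm\prod_{i\text{ marked}}(1\pm t_i)\le\cosh\Big(\sum t_i\Big)\le\exp\Big(\frac{\varepsilon^2\|\theta\|_\infty^2m^2}{2b_1^2n}\Big).$$
Since $\lfloor m^2/4\rfloor\ge2m^2/9$, the product of these two bounds is at most $1$ for small $\varepsilon$. Thus $P_0$ is ND. The triangle inequality, used as in the first part of the proof of Theorem 4.1, gives $2R_n^{\rm ND}\ge\|g\|_p$. □

**Remark 5.1** For $p\le\min\{2,r\}$, the minimax exponents under independence, NA and ND are
$$\frac s{2s+d},\qquad\frac s{2s+d+1},\qquad\frac s{2s+2d}.$$
In this range NA adds one to the dimension, while ND doubles it. The two agree only on the line.

**Remark 5.2** For $d=1$, our lower bounds exceed the bounds of [19, Theorems 2.1 and 3.1] by a power of $n$. Those bounds therefore cannot hold with constants independent of the joint law, even under NA. Knowledge of the support does not help, since all our alternatives have the support of $f_0$. The step that fails follows (8) in [19], where the nondecreasing part of the scaling function is taken to be square integrable. No nonzero, nonnegative, nondecreasing function has that property.

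**Remark 5.3** Our least favourable joint laws depend on $n$, and we make no claim about a fixed stationary sequence. We also leave open the exact logarithmic factors at critical $p$, apart from the case in Remark 4.2.
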